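# Extremal matrices and sharp restricted isometry bounds of every order for concave penalties with a tight frame

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much restricted isometry is needed to recover signals that are sparse with a real tight frame by global minimization of a separable concave penalty. We first identify the worst matrices. If the noiseless problem fails for some tight frame and some matrix with $\delta_k\le\delta<1$, $k\ge2$, then it fails for the standard basis and a scaled corank-one projection with $\delta_{k-1}\le\delta$. We then give an explicit critical order $T_f(\delta)$ for every nondecreasing concave penalty $f$. If $t>T_f(\delta)$, the condition $\delta_{\lceil ts\rceil+1}\le\delta$ guarantees stable and robust recovery at sparsity $s$. If $t<T_f(\delta)$, there are counterexamples for all large $s$. For $\ell_q$-minimization with $t\ge4/3$, the extra unit in the order can be removed. This determines the critical exponent $q_0$, uniformly in $s$, at every order. In particular, for $0<t<2$, $\ell_q$-minimization with $0<q\le1$ has the same threshold as $\ell_0$-minimization exactly when $q\le4/t-2$.

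**Keywords:** Compressed sensing; Tight frame; Concave penalty; $\ell_q$-minimization; Restricted isometry property

## 1 Introduction

Compressed sensing reconstructs a signal $x\in\mathbb R^N$ from data $y=Ax+e$, where $A\in\mathbb R^{n\times N}$ has few rows and $\|e\|_2\le\epsilon$. For sparse signals, $\ell_1$-minimization succeeds under a restricted isometry condition [4]. Many signals become sparse only after a redundant transform, so we work with a tight frame.

**Definition 1** (Tight frame) A matrix $D\in\mathbb R^{N\times d}$ is a tight frame if $DD^*=I$. A signal $x$ is $s$-sparse with $D$ if $\|D^*x\|_0\le s$.

**Definition 2** (D-RIP) [3] The constant $\delta_k$ of $A$ is the least $\delta\ge0$ for which
$$(1-\delta)\|Dz\|_2^2\le\|ADz\|_2^2\le(1+\delta)\|Dz\|_2^2\quad\text{whenever }\|z\|_0\le k.$$
For $D=I$ this is the usual restricted isometry property (RIP).

A common way to weaken the condition on $A$ is to replace the absolute value by a concave function.

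**Definition 3** (Penalty) A penalty is a nondecreasing concave function $f:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. A jump at $0$ is allowed.

With $F(z)=\sum_if(|z_i|)$, the recovery problem is
$$\min_{x'\in\mathbb R^N}\{F(D^*x'):\|Ax'-y\|_2\le\epsilon\}.\tag{1}$$
The choice $f(a)=a^q$, $0<q\le1$, gives $\ell_q$-minimization, and the indicator of $(0,\infty)$ gives $\ell_0$-minimization. Null space conditions for such penalties were studied by Gribonval and Nielsen [8].

For $q=1$, the sharp conditions are known at every order. Cai and Zhang obtained $\delta_s<1/3$ in [1] and $\delta_{ts}<\sqrt{1-1/t}$ for $t\ge4/3$ in [2]. They conjectured the bound $t/(4-t)$ for $t<4/3$, which Zhang and Li proved in [15]. Tight frames were treated in [14], and a recent version for the matrix LASSO is in [17].

For $q<1$, Li and Lin [9] showed that $\delta_{2s}<1/2$ suffices when $q$ is below some $q_0$. Liang, Zhang and Zhang [10] asked for the value of $q_0$ and proved that one can take $2/3$. The sharp $\ell_q$ bound of order $2s$ is due to Zhang and Li [16]. Chen and Wan [5] treated $1<t\le2$, with a bound that is sharp for $t\ge4/(2+q)$. For higher orders, Wan [13] gave a sharp condition involving the additional constant $\delta_{2(t-1)s}$, together with sufficient conditions on $\delta_{ts}$ alone. We know of no published sharp result covering all orders for $q<1$, or covering general concave penalties.

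The standard counterexamples are the matrices
$$P_g=\sqrt{1+\delta}\,\Big(I-\frac{gg^*}{\|g\|_2^2}\Big),\qquad g\in\mathbb R^d\setminus\{0\}.\tag{2}$$
Davies and Gribonval [6] derived them from tight conditions for $\ell_q$ recovery under a bound on the spectral norm. The RIP controls only sparse vectors, so that argument does not cover all RIP matrices.

Two examples show what can be expected. The $2\times3$ matrix in [10] has $\delta_2=3/4$ and null vector $g=(2,-1,-1)^T$. The matrix (2) with the same null vector achieves $\delta_2=5/7$, which is smaller. Now take the columns
$$-\frac{e_0}{\sqrt2},\qquad \frac{e_0}{\sqrt2}+e_i-\frac1p\sum_{l=1}^pe_l\quad(1\le i\le p),$$
where $e_0,\dots,e_p$ are orthonormal. As $p\to\infty$, the eigenvalues of their $2\times2$ Gram matrices tend to $1\pm1/\sqrt2$, $1$ and $2$. Hence $\delta_2<3/4$ for large $p$, after rescaling. The null vector is $(1,1/p,\dots,1/p)^T$, and the scaled projection with this null vector has $\delta_2\to1$. Thus a reduction to projections must also change the null vector.

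Our main contribution is that one change always suffices: the entries below a suitable level are merged into entries at that level. Up to one unit in the order, the matrices (2) are therefore the worst case for every penalty and every tight frame. This leads to a single formula for the sharp condition. Put
$$\rho=\frac{1-\delta}{1+\delta},\qquad\omega_f(\theta)=\sup_{a>0}\frac{f(\theta a)}{f(a)}.$$
The critical ratio of order to sparsity is
$$T_f(\delta)=\sup_{\theta\ge1}\big\{1-\rho\theta^2+(1-\rho)\,\omega_f(\theta)\big\}.\tag{3}$$
The thresholds in [1, 2, 15, 16] are special values of (3).

Section 2 contains the lemmas, including an inequality for null vectors that does not involve any penalty. The theorems are stated in Sect. 3 and proved in Sect. 4. Section 5 concludes.

**Notations:** All scalars are real. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere, and $z_{\max(s)}$ keeps $s$ entries of largest magnitude. Throughout, $0<\delta<1$, $k\ge2$ and
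$$\tau=\frac{1-\rho}2=\frac{\delta}{1+\delta},\qquad
\psi_\rho(\theta)=\begin{cases}(1-\rho)\theta,&0\le\theta\le1,\\ 1-\rho\theta^2,&\theta\ge1.\end{cases}$$
For $h\in\mathbb R^d$, we write $b_1\ge\dots\ge b_d$ for the magnitudes of its entries and $R_j=\sum_{i>j}b_i$. A penalty is subadditive, and $f(a)/a$ is nonincreasing. Therefore $1\le\omega_f(\theta)\le\theta$ for $\theta\ge1$, and $4\tau\le T_f(\delta)<\infty$. The right side of (3) is convex in $\rho$, so $T_f$ is continuous on $(0,1)$.

## 2 Some useful lemmas

We first remove the frame by adjoining its orthogonal complement. This is a standard device; compare [14].

**Lemma 4** *If $D$ is a tight frame and $\delta_k\le\delta$, there is a matrix $B$ with $d$ columns such that*
$$\rho\|z\|_2^2\le\|Bz\|_2^2\le\|z\|_2^2\quad\text{whenever }\|z\|_0\le k,\tag{4}$$
*and $\|BD^*x\|_2\le\|Ax\|_2$ for all $x\in\mathbb R^N$.*

*Proof* Let $Bz=(1+\delta)^{-1/2}(ADz,\ z-D^*Dz)$. Since $D^*D$ is an orthogonal projection,
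$$(1+\delta)\|Bz\|_2^2-\|z\|_2^2=\|ADz\|_2^2-\|Dz\|_2^2.$$
For $k$-sparse $z$, the right side has magnitude at most $\delta\|Dz\|_2^2\le\delta\|z\|_2^2$. Also $BD^*x=(1+\delta)^{-1/2}(Ax,0)$. □

Cai and Zhang [2] write a vector as an average of sparse vectors. We also need to control the covariance of this representation, and for that we use the dependent rounding of Srinivasan [12].

**Lemma 5** *Let $m\ge1$ be an integer and let $v\ne0$ satisfy $\|v\|_\infty\le\|v\|_1/m$. There is a random $m$-sparse vector $u$, supported in the support of $v$, with $\mathbb Eu=v$ and $\|u\|_2^2=\|v\|_1^2/m$. Moreover, for every $B$ satisfying (4),*
$$\mathbb E\|B(u-v)\|_2^2\le\frac{\|v\|_1^2}{m}-\|v\|_2^2.\tag{5}$$

*Proof* By changing signs of coordinates, assume $v\ge0$. Put $\alpha=\|v\|_1/m$ and start from $v$. While two coordinates $i,l$ lie in $(0,\alpha)$, move along the line with direction $e_i-e_l$ to one of the two endpoints of its intersection with $[0,\alpha]^d$. Choose the two probabilities so that the increment has mean zero.

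Each step sends another coordinate to $\{0,\alpha\}$. The coordinate sum remains $m\alpha$, so a single intermediate coordinate cannot be left over. The final vector $u$ therefore has exactly $m$ nonzero entries, all equal to $\alpha$, and $\mathbb Eu=v$.

The increments $\Delta_1,\Delta_2,\dots$ are $2$-sparse martingale differences. By orthogonality and (4),
$$\mathbb E\|B(u-v)\|_2^2=\sum_i\mathbb E\|B\Delta_i\|_2^2\le\sum_i\mathbb E\|\Delta_i\|_2^2=\mathbb E\|u-v\|_2^2,$$
which is (5). □

The next lemma compares two sparse test vectors. Its case $c=\tau$ is essentially the inequality of [2], and a variance correction was used for order $2s$ in [16]. Lemma 5 makes such a correction available at every order.

**Lemma 6** *Let $B$ satisfy (4). For $h\in\mathbb R^d$, put*
$$\eta=\|Bh\|_2,\qquad E=2\eta(\|h\|_2+\eta).\tag{6}$$
*Let $|J|=j<k$, $m=k-j$ and $v=h_{J^c}\ne0$, and suppose $\|v\|_\infty\le\|v\|_1/m$. Then for every $c\in[\tau,1]$,*
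$$\rho\|h_J\|_2^2\le c^2\frac{\|v\|_1^2}{m}-2(c-\tau)\|v\|_2^2+E.\tag{7}$$

*Proof* Take $u$ from Lemma 5 and write $U=\|v\|_1^2/m$. The vectors
$$z=h_J+cu,\qquad w=\rho h_J+(c-2\tau)u$$
are $k$-sparse. Using (4), $1-\rho=2\tau$ and $c^2-(c-2\tau)^2=4\tau(c-\tau)$, we obtain
$$\mathbb E\|Bz\|_2^2-\mathbb E\|Bw\|_2^2\ge2\tau\rho\|h_J\|_2^2-2\tau c^2U+4\tau(c-\tau)U.\tag{8}$$

The means satisfy
$$\mathbb Ez-\mathbb Ew=2\tau h,\qquad \mathbb Ez+\mathbb Ew=2(1-c)h_J+2(c-\tau)h.$$
Splitting into means and variances, the left side of (8) equals
$$4\tau\big\langle Bh,\ (1-c)Bh_J+(c-\tau)Bh\big\rangle+4\tau(c-\tau)\,\mathbb E\|B(u-v)\|_2^2.$$
By (4) and (5), this is at most $2\tau E+4\tau(c-\tau)(U-\|v\|_2^2)$. Comparing with (8) and dividing by $2\tau$ gives (7). □

We now choose the size of $J$ from the vector $h$ alone, without reference to a sparsity level or a penalty. This gives the central inequality of the paper.

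**Lemma 7** *Let $B$ satisfy (4), let $\|h\|_0>k$, and define $E$ by (6). There is $\lambda>0$ such that*
$$\sum_{i=1}^d\psi_\rho\Big(\frac{|h_i|}{\lambda}\Big)\ge k-(1-\tau)^2-\frac{E}{\lambda^2}.\tag{9}$$

*Proof* Let $j$ be the smallest index in $\{0,\dots,k-1\}$ such that
$$\tau R_{j+1}\ge(k-j-1)b_{j+1}.\tag{10}$$
It exists because $j=k-1$ qualifies. Put
$$m=k-j,\qquad\lambda=\max\{b_{j+1},\ \tau R_j/m\}>0,\qquad p=\tau R_j/\lambda.$$
If $j\ge1$, minimality gives $\tau R_j<mb_j$, and so $\lambda\le b_j$. Thus the first $j$ magnitudes are at least $\lambda$, and the others are at most $\lambda$.

We claim that
$$0\le m-p\le1-\tau.\tag{11}$$
The first inequality follows from the definition of $\lambda$. If $\lambda=\tau R_j/m$, then $p=m$. Otherwise $\lambda=b_{j+1}$, and (10) gives $p=\tau+\tau R_{j+1}/b_{j+1}\ge\tau+m-1$.

Inequality (10) also implies $R_j\ge mb_{j+1}$. We may therefore apply Lemma 6 with $c=\tau$ and with $J$ indexing the $j$ largest magnitudes. It yields
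$$\frac{\rho\|h_J\|_2^2}{\lambda^2}\le\frac{p^2}{m}+\frac E{\lambda^2}.$$
Consequently,
$$\sum_i\psi_\rho(b_i/\lambda)=j-\frac{\rho\|h_J\|_2^2}{\lambda^2}+2p\ \ge\ k-\frac{(m-p)^2}{m}-\frac E{\lambda^2}.$$
Now use (11) and $m\ge1$. □

Lemma 7 has a converse for vectors with few small nonzero entries.

**Lemma 8** *Let $\lambda>0$, and let $g\ne0$ have at most $r$ entries with magnitude in $(0,\lambda)$. If the positive integer $k'$ satisfies*
$$k'\le\sum_i\psi_\rho(|g_i|/\lambda)-r\tau/2,$$
*then $\|g_{\max(k')}\|_2^2\le(1-\rho)\|g\|_2^2$, and $P_g$ satisfies the RIP with $\delta_{k'}\le\delta$.*

*Proof* Scale so that $\lambda=1$. The function $(1-\rho)\theta^2-(\theta^2-1)_+$ equals $\psi_\rho(\theta)$ for $\theta=0$ and for $\theta\ge1$. On $(0,1)$ it is smaller by $(1-\rho)(\theta-\theta^2)\le\tau/2$. Hence
$$\|g_{\max(k')}\|_2^2\le k'+\sum_i(g_i^2-1)_+\le(1-\rho)\|g\|_2^2.$$
For $k'$-sparse $z$, it follows that $\langle g,z\rangle^2\le(1-\rho)\|g\|_2^2\|z\|_2^2$. Therefore
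$$\|P_gz\|_2^2=(1+\delta)\big(\|z\|_2^2-\langle g,z\rangle^2/\|g\|_2^2\big)$$
lies between $(1-\delta)\|z\|_2^2$ and $(1+\delta)\|z\|_2^2$. □

## 3 Main results

The first theorem identifies the extremal matrices. We allow the penalty to depend on the coordinate, which includes weighted minimization. A nonnegative vector $g$ *majorizes* $|h|$ if the two have the same sum and $\|g_{\max(j)}\|_1\ge\|h_{\max(j)}\|_1$ for all $j$.

**Theorem 9** *Let $D\in\mathbb R^{N\times d}$ be a tight frame, and let $A$ satisfy the D-RIP with $\delta_k\le\delta$, where $k\ge2$.*

(i) *If $h=D^*x$ with $0\ne x\in\ker A$, then $|h|$ is majorized by a vector $g\in\mathbb R^d$ for which $P_g$ satisfies the RIP with $\delta_{k-1}\le\delta$.*

(ii) *Let $F(z)=\sum_if_i(|z_i|)$, where at most $r<k$ of the penalties $f_i$ are distinct. Suppose that some $x$, with $D^*x$ supported in $S$, is not the unique solution of (1) for $y=Ax$ and $\epsilon=0$. Then there is $g\in\mathbb R^d\setminus\{0\}$ such that $P_g$ satisfies the RIP with $\delta_{k-r}\le\delta$, and $g_S$ is not the unique minimizer of $F(z)$ subject to $P_gz=P_gg_S$.*

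**Remark 10** Part (ii) preserves the number of coefficients, the support and the penalties. The isometry constants of $P_g$ are read off from the sorted entries of $g$. Up to $r$ units in the order, a question about all matrices and all tight frames thus becomes a question about one vector.

For a single penalty, that question has an explicit answer. Write
$$\sigma=F\big(D^*x-(D^*x)_{\max(s)}\big).$$

**Theorem 11** *Let $f$ be a penalty, $0<\delta<1$ and $t>0$.*

(i) *Suppose $t>T_f(\delta)$. There are constants $C_0,C_1,C_2$, depending only on $f,\delta,t$, with the following property. Let $D$ be a tight frame, let $\delta_k\le\delta$ for an integer $k\ge ts+1$, and let $\|Ax-y\|_2\le\epsilon$. If $\hat x$ is feasible for (1) and $F(D^*\hat x)\le F(D^*x)$, then*
$$\|\hat x-x\|_2\le C_0\epsilon+C_1\sqrt s\,a\quad\text{for every }a>0\text{ with }f(a)\ge C_2\sigma/s.\tag{12}$$
*In particular, when $\epsilon=0$, every signal that is $s$-sparse with $D$ is the unique solution of (1).*

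(ii) *Suppose $t<T_f(\delta)$. For every sufficiently large $s$, there are a matrix $A$ with $\delta_{\lceil ts\rceil+1}\le\delta$ for $D=I$ and an $s$-sparse $x$ that is not a solution of (1) for $y=Ax$ and $\epsilon=0$.*

**Remark 12** The penalty enters only through $\omega_f$.

- For $\ell_0$-minimization, $\omega_f=1$ and $T_f(\delta)=4\delta/(1+\delta)$.
- If $f(a)/a$ has a finite limit at $0$, then $\omega_f(\theta)=\theta$. The capped $\ell_1$ penalty and $\log(1+a)$ therefore have the threshold of $\ell_1$-minimization.
- For $f(a)=2/(2+\max\{0,\ln(1/a)\})$, we have $\omega_f(\theta)=1+\frac12\ln\theta$. Here $T_f(\delta)\sim\frac14\ln\frac1{1-\delta}$ as $\delta\to1$, a rate that no power penalty has.

For $f(a)=a^q$, write $T_q=T_f$. The unconstrained maximum in (3) occurs at $\theta^{2-q}=q\delta/(1-\delta)$, so
$$T_q(\delta)=\begin{cases}\dfrac{4\delta}{1+\delta},&\delta\le\dfrac1{1+q},\\[3mm]
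1+\dfrac{(2-q)\delta}{1+\delta}\Big(\dfrac{q\delta}{1-\delta}\Big)^{q/(2-q)},&\delta\ge\dfrac1{1+q}.\end{cases}\tag{13}$$
In this case the additional unit in the order is unnecessary when $t\ge4/3$.

**Theorem 13** *Let $0<q\le1$, $t\ge4/3$ and $t>T_q(\delta)$. Let $D$ be a tight frame, and suppose $\delta_k\le\delta$ for an integer $k\ge ts$. If $\|Ax-y\|_2\le\epsilon$, every solution $\hat x$ of (1) with $f(a)=a^q$ satisfies*
$$\|\hat x-x\|_2\le C_0\epsilon+C_1\frac{\|D^*x-(D^*x)_{\max(s)}\|_q}{s^{1/q-1/2}},\tag{14}$$
*where $C_0$ and $C_1$ depend only on $q,\delta,t$.*

**Remark 14** For $q=1$, the inequality $T_1(\delta)<t$ is $\delta<t/(4-t)$ when $t\le4/3$, and $\delta<\sqrt{1-1/t}$ when $t\ge4/3$. For $t=2$, the substitution $\nu=(2-q)\delta/(1+\delta)$ turns $T_q(\delta)=2$ into $\frac q2\nu^{2/q}+\nu-1+\frac q2=0$, which is the equation in [16]. For $t<4/3$, our argument uses one more unit of order than [15].

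**Remark 15** Formula (13) settles the estimation of $q_0$ raised in [10], for guarantees that are uniform in $s$. As a function of $q$, $T_q(\delta)$ is constant for $q\le(1-\delta)/\delta$. Beyond that point it increases strictly, because the maximizer in (3) exceeds $1$. There are three cases.

- If $t<4\delta/(1+\delta)$, no exponent guarantees recovery, and neither does $\ell_0$-minimization.
- If $4\delta/(1+\delta)<t<T_1(\delta)$, then $q_0$ is the unique root of $T_q(\delta)=t$. Recovery is guaranteed for $q<q_0$ and can fail for $q>q_0$.
- If $t>4\delta/(1+\delta)$ and $t\ge T_1(\delta)$, every $q<1$ works, so $q_0=1$.

For $0<t<2$, the $\ell_0$ threshold is $t/(4-t)$. By (13), it is also the $\ell_q$ threshold precisely when $q\le4/t-2$. Thus $q_0$ stays bounded away from zero until uniqueness itself is lost. For example, $\delta_{\lceil3s/2\rceil}<3/5$ guarantees recovery for all $s$ when $q\le2/3$, and for no larger $q$.

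The same critical order holds for low-rank matrices, by the transfer argument of Oymak et al. [11]. Let $\sigma_i(X)$ denote the singular values of $X$.

**Corollary 16** *Let $f$ be a continuous penalty. Suppose that a linear map $\mathcal A$ satisfies*
$$(1-\delta)\|X\|_F^2\le\|\mathcal AX\|_2^2\le(1+\delta)\|X\|_F^2\quad\text{whenever }\operatorname{rank}X\le\lceil ts\rceil+1.$$
*If $t>T_f(\delta)$, every $X$ of rank at most $s$ is the unique minimizer of $\sum_if(\sigma_i(X'))$ subject to $\mathcal AX'=\mathcal AX$. If $0<t<T_f(\delta)$, there are counterexamples for all large $s$.*

## 4 Proof of main results

Throughout this section, $B$ is the matrix from Lemma 4.

### 4.1 Proof of Theorem 9

*Proof* We begin with (ii). There is $x'\ne x$ with $Ax'=Ax$ and $F(D^*x')\le F(D^*x)$. Put $h=D^*(x'-x)\ne0$. Subadditivity gives
$$F(h_{S^c})\le F(h_S).$$
Since $Bh=0$, (4) forces $\|h\|_0>k$. Take $\lambda$ from Lemma 7, with $E=0$. We modify $|h|$ in two steps.

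First, raise to $\lambda$ every entry in $S$ that is below $\lambda$. This decreases neither the penalty on $S$ nor the sum in (9).

Second, suppose that two entries outside $S$ have the same penalty and both lie in $(0,\lambda)$. Move mass from the smaller to the larger until one of them reaches $0$ or $\lambda$. By concavity, the penalty on $S^c$ does not increase. The sum in (9) is unchanged, since $\psi_\rho$ is linear on $[0,1]$. Repeat this as long as possible.

The resulting vector $g\ne0$ has at most $r$ entries in $(0,\lambda)$, and
$$\sum_i\psi_\rho(g_i/\lambda)-\frac{r\tau}2\ \ge\ k-(1-\tau)^2-\frac{r\tau}2\ \ge\ k-r.$$
By Lemma 8, $P_g$ has $\delta_{k-r}\le\delta$. Moreover, $F(g_{S^c})\le F(g_S)$, and the distinct vectors $g_S$ and $-g_{S^c}$ have the same image under $P_g$. This proves (ii).

For (i), apply the same construction to the given $h$, with $S=\emptyset$ and $r=1$. Each transfer from a smaller entry to a larger one produces a vector that majorizes its predecessor. □

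### 4.2 Proof of Theorem 11

*Proof* (i) By continuity, choose $\delta'\in(\delta,1)$ with $T_f(\delta')<t$. Put
$$\rho'=\frac{1-\delta'}{1+\delta'},\qquad\beta=\rho-\rho'>0,\qquad\gamma=t-T_f(\delta')>0.$$
Let $h=D^*(\hat x-x)$. Then $\|h\|_2=\|\hat x-x\|_2$ and $\eta=\|Bh\|_2\le2\epsilon$. If $h$ is $k$-sparse, (4) gives $\|h\|_2\le2\epsilon/\sqrt\rho\le2\epsilon/\beta$. We may therefore assume $\|h\|_0>k$.

Let $S$ index the $s$ largest magnitudes of $D^*x$. Subadditivity and $F(D^*\hat x)\le F(D^*x)$ imply $F(h_{S^c})\le F(h_S)+2\sigma$. This remains true when $S$ is replaced by the positions of the $s$ largest magnitudes of $h$. Thus
$$\sum_{i>s}f(b_i)\le\sum_{i\le s}f(b_i)+2\sigma.\tag{15}$$

Take $\lambda$ from Lemma 7 and put $\theta_i=b_i/\lambda$. Since $\psi_{\rho'}(\theta)-\psi_\rho(\theta)=\beta\max\{\theta,\theta^2\}$, inequality (9) gives
$$ts+\frac{\beta\|h\|_2^2-E}{\lambda^2}\le\sum_i\psi_{\rho'}(\theta_i).\tag{16}$$

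We use two bounds, valid for all $\theta\ge0$. Concavity and monotonicity of $f$ give
$$\psi_{\rho'}(\theta)\le(1-\rho')\min\{\theta,1\}\le(1-\rho')\frac{f(\lambda\theta)}{f(\lambda)}.\tag{17}$$
Also,
$$\psi_{\rho'}(\theta)+(1-\rho')\frac{f(\lambda\theta)}{f(\lambda)}\le T_f(\delta').\tag{18}$$
For $\theta\ge1$, this follows from (3). For $\theta<1$, the left side is at most its value at $\theta=1$.

Apply (17) for $i>s$, then (15), and then (18) for $i\le s$. The right side of (16) is then at most $sT_f(\delta')+2\sigma/f(\lambda)$. Hence
$$\beta\|h\|_2^2\le E+\lambda^2\Big(\frac{2\sigma}{f(\lambda)}-\gamma s\Big).\tag{19}$$

Suppose $f(a)\ge2\sigma/(\gamma s)$. If $\lambda\ge a$, the last term of (19) is nonpositive. If $\lambda<a$, it is at most
$$\gamma s\lambda^2\frac{f(a)}{f(\lambda)}\le\gamma s\lambda a\le\gamma sa^2.$$
Finally, $E\le\frac\beta2\|h\|_2^2+4\eta^2/\beta$, because $\beta<1$. It follows that
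$$\|h\|_2^2\le\frac{8\eta^2}{\beta^2}+\frac{2\gamma}{\beta}sa^2.$$
This proves (12) with $C_0=6/\beta$, $C_1=\sqrt{2\gamma/\beta}$ and $C_2=2/\gamma$. If $\sigma=\epsilon=0$, letting $a\to0$ gives $\hat x=x$.

(ii) By (3), there are $\theta\ge1$ and $a>0$ with
$$t'=1-\rho\theta^2+(1-\rho)\frac{f(\theta a)}{f(a)}>t.$$
Let $g$ have $s$ entries equal to $\theta a$, on a set $S$, and $p=\lceil sf(\theta a)/f(a)\rceil-1$ further entries equal to $a$. For all large $s$,
$$\sum_i\psi_\rho(g_i/a)\ge t's-1\ge\lceil ts\rceil+1.$$
Lemma 8 with $r=0$ shows that $A=P_g$ has $\delta_{\lceil ts\rceil+1}\le\delta$. The vectors $x=g_S$ and $-g_{S^c}$ give the same data, while
$$F(g_{S^c})=pf(a)<sf(\theta a)=F(x).$$
Thus $x$ is not a solution of (1). □

### 4.3 Proof of Theorem 13

*Proof* Keep $h,\eta,\rho',\beta,\gamma$ from Sect. 4.2, with $f(a)=a^q$. Again (15) holds, and we may assume $\|h\|_0>k$. We choose $J$ and $\lambda$ differently, in order to use the variance term in Lemma 6.

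Let $j$ be the smallest index in $\{s,\dots,k-1\}$ with $(k-j)b_{j+1}\le R_j$; the index $k-1$ qualifies. Let $J$ index the $j$ largest magnitudes, and put
$$v=h_{J^c},\qquad m=k-j,\qquad\alpha=\frac{R_j}m,\qquad\lambda=\max\Big\{\frac{\|v\|_2^2}{R_j},\ \tau\alpha\Big\},\qquad\theta_i=\frac{b_i}\lambda.$$
Since $\|v\|_2^2/R_j\le b_{j+1}\le\alpha$, the number $c=\lambda/\alpha$ lies in $[\tau,1]$. If $j>s$, minimality gives $b_j>\alpha$. Hence
$$\theta_i>1\quad\text{for }s<i\le j.\tag{20}$$

In both cases of the maximum defining $\lambda$, we have $(c-\tau)\|v\|_2^2=(c-\tau)\lambda R_j$. Also $cR_j=m\lambda$. Inequality (7) therefore becomes $\rho\|h_J\|_2^2+m\lambda^2\le2\tau\lambda R_j+E$, that is,
$$k\le\sum_{i\le j}(1-\rho\theta_i^2)+(1-\rho)\sum_{i>j}\theta_i+\frac E{\lambda^2}.\tag{21}$$
Convexity of $\theta^{q-1}$ gives $\theta^q\ge\theta+(1-q)(\theta-\theta^2)$. Together with $\|v\|_2^2\le\lambda R_j$, this yields
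$$\sum_{i>j}\theta_i^2\le\sum_{i>j}\theta_i\le\sum_{i>j}\theta_i^q.\tag{22}$$
Put $\Theta=(s^{-1}\sum_{i\le s}\theta_i^2)^{1/2}$, so that $\sum_{i\le s}\theta_i^q\le s\Theta^q$.

*Case 1: $\Theta\ge1$.* By (22), replacing $\rho$ by $\rho'$ increases the right side of (21) by at least $\beta\|h\|_2^2/\lambda^2$. By (20), $1-\rho'\theta_i^2\le(1-\rho')\theta_i^q$ for $s<i\le j$. Using (22) and (15), we get
$$\begin{aligned}k+\frac{\beta\|h\|_2^2-E}{\lambda^2}&\le s(1-\rho'\Theta^2)+(1-\rho')\sum_{i>s}\theta_i^q\\
&\le s\big(1-\rho'\Theta^2+(1-\rho')\Theta^q\big)+\frac{2\sigma}{\lambda^q}\ \le\ sT_q(\delta')+\frac{2\sigma}{\lambda^q}.\end{aligned}$$
Since $k\ge ts$, this gives (19), and hence (12). Letting $a$ decrease to $(2\sigma/(\gamma s))^{1/q}$ proves (14).

*Case 2: $\Theta<1$.* Then $b_s<\lambda$, so $j=s$ by (20). Also $\|v\|_2^2/R_j\le b_s<\lambda$, so $\lambda=\tau\alpha$. Because $k\ge4s/3$, we have $k-s\ge k/4\ge ts/4$. By (22) and (15),
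$$\frac{ts}{4\tau}\le\frac{k-s}{\tau}=\sum_{i>s}\theta_i\le s+\frac{2\sigma}{\lambda^q}.\tag{23}$$
The number $\gamma'=t/(4\tau)-1$ is positive, since $t>T_q(\delta)\ge4\tau$. Thus $\lambda^q\le2\sigma/(\gamma's)$. From (22) and (23),
$$\|h\|_2^2\le2s\lambda^2+2\sigma\lambda^{2-q}\le(2+\gamma')\,s\Big(\frac{2\sigma}{\gamma's}\Big)^{2/q}.$$
This proves (14) in the second case. □

### 4.4 Proof of Corollary 16

*Proof* Suppose $t>T_f(\delta)$. Let $Z\ne0$ lie in $\ker\mathcal A$, with singular value decomposition $Z=U\operatorname{diag}(h)V^*$. The map $z\mapsto\mathcal A(U\operatorname{diag}(z)V^*)$ satisfies the RIP of order $\lceil ts\rceil+1$ with constant at most $\delta$, and it annihilates $h$. By Theorem 11(i), $h_{\max(s)}$ is the unique minimizer for its own data. Hence
$$\sum_{i\le s}f(\sigma_i(Z))<\sum_{i>s}f(\sigma_i(Z)).$$

The concave Mirsky inequality [7] states that, for a continuous penalty $f$ and matrices $X,Y$ of the same size,
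$$\sum_i\big|f(\sigma_i(X))-f(\sigma_i(Y))\big|\le\sum_if(\sigma_i(X-Y)).$$
Take $Y=-Z$ and $\operatorname{rank}X\le s$. Then
$$\sum_if(\sigma_i(X+Z))\ge\sum_if(\sigma_i(X))-\sum_{i\le s}f(\sigma_i(Z))+\sum_{i>s}f(\sigma_i(Z))>\sum_if(\sigma_i(X)).$$

Now suppose $t<T_f(\delta)$. Take $g$ from the proof of Theorem 11(ii), and put $G=\operatorname{diag}(g)$ and $k=\lceil ts\rceil+1$. Let $\mathcal A$ be $\sqrt{1+\delta}$ times the orthogonal projection onto $G^\perp$. Von Neumann's trace inequality gives $|\langle G,X\rangle|\le\|g_{\max(k)}\|_2\|X\|_F$ when $\operatorname{rank}X\le k$. Lemma 8 therefore supplies the required isometry bound. The matrix $-\operatorname{diag}(g_{S^c})$ has the same data as $\operatorname{diag}(g_S)$ and a smaller penalty. □

## 5 Conclusion

For a matrix satisfying the D-RIP, the frame coefficients of every nonzero null vector obey the single inequality (9). After their small entries are merged, they form the null vector of a scaled projection satisfying the same isometry bound at one order less. This identifies the worst matrices for separable concave penalties and gives the critical order (3). For $\ell_q$-minimization, it determines $q_0$ at every order and shows that, below order $2s$, a fixed positive exponent already reaches the $\ell_0$ threshold.

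The thresholds are sharp as guarantees valid for all sparsity levels and all tight frames. They may be improvable for a fixed small $s$ or for a particular frame, and the boundary case $t=T_f(\delta)$ is not decided here. The results concern global minimizers and do not provide an algorithm for computing them.
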